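# SHARP THRESHOLDS FOR THE SMOOTHNESS OF TUKEY DEPTH CONTOURS: LOG-CONCAVE DISTRIBUTIONS AND ELLIPTICAL MIXTURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tukey depth contours of very regular densities can have corners. We show that for every log-concave density $f$ on $\mathbb R^d$, symmetric or not, the corners obey a rigid law. A corner persists on all deeper contours, a single critical level separates the smooth contours from the non-smooth ones, and the corner points together with the Tukey median form a contractible set. The same holds whenever $f^{-1/(d+1)}$ is convex. Among positive $C^2$ densities on convex domains, this condition is also necessary for corners to persist under all convex truncations. The main tool is a single-crossing theorem: for these distributions, the difference between the quantile of a sum of two linear forms and the sum of their quantiles changes sign at most once. We also prove that all mixtures of centred Gaussian distributions with covariance matrices in a given set have smooth contours if and only if the relative condition numbers in that set are at most $(2+\sqrt3)^2$. For $d\ge3$ the same threshold governs mixtures of arbitrary concentric elliptical distributions with no atom at the centre.

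*Key Words and Phrases:* Tukey depth, depth contours, floating body, log-concavity, single crossing, Gaussian mixture.

## 1. INTRODUCTION

The smoothness of Tukey depth contours matters for two reasons. Smooth contours determine the underlying distribution (Kong and Zuo, 2010), although the depth does not do so in general (Nagy, 2021). Also, a contour is smooth exactly at the points with a unique optimal halfspace, and this uniqueness is what gives the sample depth a Gaussian limit (Massé, 2004).

Gijbels and Nagy (2016) asked which natural classes of distributions satisfy

**(S)** every depth contour of positive, non-maximal level is smooth.

They found corners for Gaussian mixtures, for $L^p$ symmetric densities and for smooth quasi-concave densities, and concluded that smoothness is hard to predict. Their examples nevertheless show two unexplained patterns. First, the corners they locate run along segments that end at the centre. Second, in their bivariate Gaussian mixture, numerical computations show no corners once the ratio of the variances lies between $2-\sqrt3$ and $2+\sqrt3$. We show that each pattern reflects a general theorem.

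Earlier positive results come from the theory of floating bodies; see Nagy et al. (2019) for a survey. Meyer and Reisner (1991), and independently K. Ball, proved that the directional quantiles of a centrally symmetric convex body are subadditive beyond the median. Bobkov (2010) extended this to a class of symmetric convex measures that allows heavy tails. Guberman (2026) describes the corners for symmetric polytopes. Without symmetry, Leichtweiss (1986) treated smooth bodies at small levels. Molina-Fructuoso and Murray (2022) identified the depth of a planar convex body with the viscosity solution of a Hamilton–Jacobi equation. For Gaussian mixtures, convexity of linear chance constraints has been studied at extreme levels; see the account in Zhang and Lisser (2025).

Our main results concern all densities $f$ with $f^{-1/(d+1)}$ convex, in particular all log-concave densities. They hold in every dimension $d\ge2$ and need no symmetry or differentiability.

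- For any two linear forms, the sum of their quantiles minus the quantile of their sum changes sign at most once (Theorem 1). Under central symmetry this difference vanishes at the median, and the subadditivity theorem of Meyer and Reisner follows.
- A corner never disappears as the level increases. Hence one critical level separates the smooth contours from the non-smooth ones. If $f^{-1/(d+1)}$ is strictly convex, then (S) holds if and only if the maximal depth is $1/2$ (Theorem 2).
- The corners and the median form a contractible set (Theorem 3). In this respect they behave like the singularities of a distance function (Lieutier, 2004; Cannarsa et al., 2021).

For mixtures of centred Gaussian distributions we show that the constant $2+\sqrt3$ is exact, whatever the dimension and the number of components. The result extends to centred elliptical components with no atom at the centre, assumed unimodal when $d=2$ (Theorem 4).

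Section 2 expresses smoothness through quantiles, and Section 3 proves the single-crossing theorem. Section 4 applies it to depth contours and shows that the concavity assumption is sharp. Mixtures are treated in Section 5, and Section 6 concludes.

## 2. DEPTH CONTOURS AND QUANTILES

Let $d\ge2$ and let $X$ have distribution $P$ on $\mathbb R^d$. The Tukey depth and its regions are
$$D(x)=\inf_{u\in\mathbb S^{d-1}}P(\langle X,u\rangle\ge\langle x,u\rangle),\qquad D_p=\{x:D(x)\ge p\}.$$
Every distribution in this paper gives zero mass to hyperplanes, and the support of each projection $\langle X,u\rangle$ is an interval. Then $D$ is continuous and attains a maximum $p_{\max}\le1/2$. For $u\ne0$ and $p\in(0,1)$ there is a unique number $q_p(u)$ with
$$P(\langle X,u\rangle\ge q_p(u))=p .$$
It is continuous in $(u,p)$, positively homogeneous in $u$ and strictly decreasing in $p$. Moreover,
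$$D_p=\{x:\langle x,u\rangle\le q_p(u)\text{ for all }u\in\mathbb S^{d-1}\},\tag{1}$$
and $D(x)>p$ if and only if all these inequalities are strict. Thus, for $0<p<p_{\max}$, the region $D_p$ is a convex body with boundary $\{D=p\}$, called the *$p$-contour*. The contour is smooth at a point if $D_p$ has only one supporting hyperplane there. Otherwise the point is a *corner*.

**Definition.** For a point $x$ of depth $p>0$, the set of *optimal directions* is
$$U(x)=\{u\in\mathbb S^{d-1}:\langle x,u\rangle=q_p(u)\}.$$
The point is *regular* if $U(x)$ has one element, and *irregular* otherwise. The set of irregular points is denoted by $\Sigma$.

The set $U(x)$ is non-empty, compact and upper semicontinuous in $x$. Part (a) below is essentially Proposition 1 of Gijbels and Nagy (2016).

**Proposition 1.** *Let $0<p<p_{\max}$.*

*(a) If $D(x)=p$, then $0\notin\operatorname{conv}U(x)$, and the normal cone of $D_p$ at $x$ is the convex cone generated by $U(x)$. In particular, the contour is smooth at $x$ if and only if $x$ is regular.*

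*(b) Every point of depth $p_{\max}$ is irregular.*

*(c) The $p$-contour is smooth if and only if $q_p(u+v)<q_p(u)+q_p(v)$ for all linearly independent $u,v$.*

*Proof.* Let $x$ have positive depth, and suppose that $\langle e,u\rangle<0$ for all $u\in U(x)$. By (1) and compactness, $D(x+\varepsilon e)>D(x)$ for small $\varepsilon>0$. This gives (b).

If $D(x)=p<p_{\max}$, any vector $e$ pointing from $x$ to the interior of $D_p$ has this property. So $0\notin\operatorname{conv}U(x)$, and such vectors $e$ are dense in the polar cone of $U(x)$. Every outer normal at $x$ has non-positive inner product with them. The bipolar theorem gives (a).

For (c), suppose that the contour is smooth, and let $x$ be a point of it with outer normal $u+v$. By (a), neither $u$ nor $v$ points in an optimal direction. Hence $q_p(u+v)=\langle x,u\rangle+\langle x,v\rangle<q_p(u)+q_p(v)$. Conversely, two distinct $u,v\in U(x)$ are linearly independent by (a), and $q_p(u)+q_p(v)=\langle x,u+v\rangle\le q_p(u+v)$. $\square$

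## 3. A SINGLE-CROSSING PROPERTY OF QUANTILES

Let $\mathcal C_d$ be the class of distributions with a density of the form
$$f=\phi^{-(d+1)}\text{ on }\Omega,\qquad f=0\text{ outside }\Omega,$$
where $\Omega\subset\mathbb R^d$ is open and convex and $\phi$ is positive and convex. These are the full-dimensional $(-1)$-concave distributions of Borell (1975). The class contains all log-concave densities, hence the uniform distributions on convex bodies. It also contains the multivariate $t$ distributions with at least one degree of freedom.

We use the following form of the Borell–Brascamp–Lieb inequality (Borell, 1975; Brascamp and Lieb, 1976).

**(BBL)** *Let $\Phi$ be positive and convex on an open convex set $C\subset\mathbb R^k\times\mathbb R^n$, let $\beta\ge n$, and suppose that*
$$M(a)=\int_{\{s:(a,s)\in C\}}\Phi(a,s)^{-\beta}\,ds$$
*is finite for all $a\in\mathbb R^k$. If $\beta>n$, then $M^{-1/(\beta-n)}$ is convex on the convex set $\{M>0\}$. If $\beta=n$, then $M$ is quasi-concave.*

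The next two lemmas are standard in nature. We include their short proofs.

**Lemma 1.** *If $P\in\mathcal C_d$, then $f(x)\le c(1+|x|)^{-d-1}$ for some constant $c$.*

*Proof.* Take a closed ball $B\subset\Omega$ and a constant $L$ with $\phi\le L$ on $B$. For $x\in\Omega$ and $0<s\le1$, we have $\phi\le\phi(x)+sL$ on $(1-s)x+sB$. Hence $s^d\operatorname{vol}(B)\le(\phi(x)+sL)^{d+1}$. Taking $s=\phi(x)/L$ when $\phi(x)<L$ shows that $\inf\phi>0$. The convex set $\{\phi\le L+1\}$ contains $B$ and has finite volume, so it is bounded. By convexity, $\phi$ grows at least linearly. $\square$

**Lemma 2.** *In (BBL) let $n=1<\beta$, and suppose that $M^{-1/(\beta-1)}$ is affine on a segment $[a_0,a_1]\subset\{M>0\}$. Let $s_i:(0,1)\to\mathbb R$ be the inverse distribution function of the density $\Phi(a_i,\cdot)^{-\beta}/M(a_i)$. Then, for every $\sigma\in(0,1)$, the function $\Phi$ is affine on the segment joining $(a_0,s_0(\sigma))$ and $(a_1,s_1(\sigma))$.*

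*Proof.* Put $M_i=M(a_i)$ and $\Phi_i=\Phi(a_i,s_i)$, so that $s_i'=M_i\Phi_i^\beta$. With bars denoting midpoints, convexity and Hölder's inequality give
$$M(\bar a)\ge\int_0^1\frac{\bar s'\,d\sigma}{\Phi(\bar a,\bar s)^{\beta}}\ge\int_0^1\frac{(M_0\Phi_0^\beta+M_1\Phi_1^\beta)/2}{((\Phi_0+\Phi_1)/2)^\beta}\,d\sigma\ge\left(\frac{M_0^{-1/(\beta-1)}+M_1^{-1/(\beta-1)}}2\right)^{1-\beta}.$$
The two ends are equal. By continuity, $\Phi(\bar a,\bar s)=(\Phi_0+\Phi_1)/2$ for every $\sigma$. $\square$

Let $(Z,T)$ be a pair of linearly independent linear forms of $X\sim P\in\mathcal C_d$. By (BBL) and Lemma 1, it has a density
$$g=\psi^{-3}\text{ on }\Omega',\qquad g(z,t)\le c(1+|z|+|t|)^{-3},\tag{2}$$
where $\Omega'\subset\mathbb R^2$ is open and convex and $\psi$ is convex. If $\phi$ is strictly convex, then so is $\psi$, by $d-2$ applications of Lemma 2. A line that meets $\Omega'$ contains at most two discontinuity points of $g$. By dominated convergence, the integral of $g$ along such a line, against a continuous function of at most linear growth, is finite and varies continuously with the line.

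Denote by $b_p(u)$ the barycentre of $f$ on the hyperplane $\{\langle x,u\rangle=q_p(u)\}$. It exists by Lemma 1. We consider the two quantities
$$\Gamma_{u,v}(p)=q_p(v)-\langle b_p(u),v\rangle,\qquad \Delta_{u,v}(p)=q_p(u)+q_p(v)-q_p(u+v).$$

**Theorem 1.** *Let $P\in\mathcal C_d$ and let $u,v$ be linearly independent. Then $\operatorname{sgn}\Gamma_{u,v}(p)$ and $\operatorname{sgn}\Delta_{u,v}(p)$, with values in $\{-1,0,1\}$, are non-increasing functions of $p\in(0,1)$. If $\phi$ is strictly convex, then $\Gamma_{u,v}$ has at most one zero.*

The proof splits a functional into two parts, each with a Brunn–Minkowski property, and uses a free parameter to balance them. This device appears, for other functionals, in Hadwiger (1956) and Meyer and Reisner (2006).

*Proof.* We treat both statements at once. Put $Z=\langle X,v\rangle$, and define $T$ and a weight $w$ as follows:

- for $\Gamma$, let $T=\langle X,u\rangle$ and $w(z,t)=z_+\mathbf 1\{t<0\}$;
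- for $\Delta$, let $T=\langle X,u+v\rangle$ and $w(z,t)=\min\{z,z-t\}_+$.

In both cases $\{w>0\}$ is an open convex wedge on which $w$ is concave. Let $I$ be the interior of the support of $T$, and fix $y_*\in I$. For $(x,y)\in\mathbb R\times I$ set
$$\Psi_\pm(x,y)=E\big[w(\pm(Z-x),\pm(T-y))-w(\pm Z,\pm(T-y_*))\big].$$
The subtracted term serves only to make the expectation finite, which it is by (2). By the remarks after (2), both functions are of class $C^1$. Also,
$$\partial_x\Psi_\pm=\mp P(W_\pm),\qquad W_\pm=\{w(\pm(Z-x),\pm(T-y))>0\}.\tag{3}$$

*Step 1. The functions $\Psi_+$ and $\Psi_-$ are quasi-concave.* The function $(a,b)\mapsto a^{3/2}b^{-1/2}$ is convex on $(0,\infty)^2$, increasing in $a$ and decreasing in $b$. Therefore
$$w(\pm(z-x),\pm(t-y))\,g(z,t)=\Phi(x,y,z,t)^{-2}$$
on the convex set where the left side is positive, with $\Phi=\psi^{3/2}w^{-1/2}$ convex. By (BBL) with $\beta=n=2$, its integral over the disc $z^2+t^2<R^2$ is quasi-concave in $(x,y)$. Subtract the value at $(0,y_*)$ and let $R\to\infty$. Quasi-concavity passes to the limit.

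*Step 2. An envelope.* Let $\Psi=\Psi_++\Psi_-$ and $G(y)=\min_x\Psi(x,y)$.

In the first case $w(z,t)+w(-z,-t)=z_+-z\mathbf 1\{t>0\}$ for $t\neq0$. Hence
$$\partial_x\Psi=P(T>y)-P(Z>x),\qquad \partial_y\Psi=\int(z-x)g(z,y)\,dz .$$
At $y=q_p(u)$ the unique minimiser is $x(y)=q_p(v)$. There $\partial_y\Psi$ has the sign of $-\Gamma_{u,v}(p)$.

In the second case $w(z,t)+w(-z,-t)=z_++(t-z)_+-t_+$. Hence
$$\partial_x\Psi=P(T-Z>y-x)-P(Z>x),\qquad \partial_y\Psi=P(T>y)-P(T-Z>y-x).$$
For $y\in I$ there is a unique $r\in(0,1)$ with $q_r(u)+q_r(v)=y$, and the unique minimiser is $x(y)=q_r(v)$. If $y=q_p(u+v)$, then $\partial_y\Psi=p-r$ at the minimiser, and this has the sign of $-\Delta_{u,v}(p)$.

In both cases $x(y)$ is continuous. Thus $G$ is $C^1$ with $G'(y)=\partial_y\Psi(x(y),y)$. Since $y$ decreases with $p$, it suffices to show that $\operatorname{sgn}G'$ is non-increasing.

At $(x(y),y)$ we have $P(W_+)=P(W_-)$ by (3), and this common value is positive. Indeed, each of the two lines bounding the wedges has positive mass on both sides. If $W_+$ and $W_-$ were null, then $\Omega'$ would lie in the union of the other two open wedges and meet both. This contradicts its connectedness.

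*Step 3. Every critical point of $G$ is a global maximum.* Let $G'(y_0)=0$ and $a_0=(x(y_0),y_0)$. Then
$$\nabla\Psi_+(a_0)=-\nabla\Psi_-(a_0),$$
and the first coordinate of this vector is non-zero. Let $L$ be the line through $a_0$ orthogonal to it. The line $L$ contains a point $(x,y)$ for every $y\in I$.

We claim that $\Psi_\pm\le\Psi_\pm(a_0)$ on $L\cap(\mathbb R\times I)$. Suppose that $\Psi_+(a)>\Psi_+(a_0)$. The same then holds for all $a'$ near $a$, and Step 1 gives $\langle\nabla\Psi_+(a_0),a'-a_0\rangle\ge0$ for all these $a'$. This is impossible if $a\in L$. The argument for $\Psi_-$ is the same.

Adding the two inequalities gives $G(y)\le G(y_0)$ for all $y\in I$.

Now suppose that $y<y'$ and $\operatorname{sgn}G'(y)<\operatorname{sgn}G'(y')$. Then the minimum of $G$ over $[y,y']$ is attained at a critical point that is not a maximum. This contradiction proves the first assertion of the theorem.

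*Step 4. Strictness.* Let $\phi$ be strictly convex, and suppose that $\Gamma_{u,v}$ has two zeros. Then $G$ is constant on some interval $[y_0,y_1]$ with $y_0<y_1$. By Step 3, the points $a_i=(x_i,y_i)$ with $x_i=x(y_i)$ lie on $L$, and $\Psi_+$ is constant on $[a_0,a_1]$. We have $x_0<x_1$. Also $a_i\in\Omega'$, because $a_i$ is the barycentre of $g$ on the line $t=y_i$.

Let $J(x,y)=P(Z>x,T<y)=-\partial_x\Psi_+$. Moving $a_i$ by $(-\varepsilon/J(a_i),0)$ changes $\Psi_+$ by $\varepsilon+o(\varepsilon)$. Apply quasi-concavity to the two moved points, for both signs of $\varepsilon$. The first-order terms show that $1/J$ is affine on $[a_0,a_1]$.

Write
$$J(x,y)=\int_{z>x}k(z,y)\,dz,\qquad k(z,y)=\int_{t<y}g(z,t)\,dt .$$
The function $k^{-1/2}$ is convex by (BBL). By Lemma 2 with $\beta=2$, it is affine between $(s_0(\sigma),y_0)$ and $(s_1(\sigma),y_1)$ for every $\sigma$. Since $a_i\in\Omega'$, we have $s_i(\sigma)\to x_i$ as $\sigma\to0$. So $s_0(\sigma)\ne s_1(\sigma)$ for some $\sigma$. Lemma 2 with $\beta=3$ now shows that $\psi$ is affine on a non-degenerate segment. This contradicts its strict convexity. $\square$

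In risk theory, $q_p$ is the value-at-risk at confidence level $1-p$. For two jointly log-concave losses, Theorem 1 says that subadditivity at one confidence level implies subadditivity at all higher ones. Unique crossings of this kind appear as a hypothesis in Hanbali et al. (2022).

## 4. LOG-CONCAVE AND RELATED DISTRIBUTIONS

The link between Theorem 1 and the depth is the classical barycentre property of Dupin. For convex bodies, see Schütt and Werner (1994).

**Lemma 3.** *Let $P\in\mathcal C_d$. If $D(x)=p>0$ and $u\in U(x)$, then $x=b_p(u)$. The regions $D_p$, $0<p<p_{\max}$, are strictly convex, and $D_{p_{\max}}$ is a single point $x_*$, the Tukey median.*

*Proof.* For $v$ not parallel to $u$, let $g$ be the density of $(Z,T)=(\langle X-x,v\rangle,\langle X-x,u\rangle)$. The function
$$a\mapsto P(T+aZ\ge0)=p+\int_0^a\!\!\int z\,g(z,-sz)\,dz\,ds$$
has a minimum at $a=0$. Hence $\int z\,g(z,0)\,dz=0$ for all such $v$, that is, $x=b_p(u)$.

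Suppose that $\{D=p\}$ contains a segment, and let $u$ be optimal at its midpoint. By (1), $u$ is optimal at every point of the segment. All these points then equal $b_p(u)$. $\square$

For $u\ne0$ and $0<p\le p_{\max}$, let $\Pi(u,p)$ be the unique maximiser of $\langle\cdot,u\rangle$ on $D_p$. It is the point of the $p$-contour with outer normal $u$, and $\Pi(u,p_{\max})=x_*$. The map $p\mapsto D_p$ is continuous in the Hausdorff metric, because $\{D>p\}$ is the interior of $D_p$. Hence $\Pi$ is continuous.

### 4.1. The Critical Level

The next result compares the optimal directions on different contours.

**Proposition 2.** *Let $P\in\mathcal C_d$, $0<p<p'=D(x')$ and $u\in U(x')$. Then $x=\Pi(u,p)$ satisfies*
$$u\in U(x)\subset U(x').$$

*Proof.* By Lemma 3, $x'=b_{p'}(u)$. So for unit vectors $v\ne\pm u$ we have $\Gamma_{u,v}(p')\ge0$, with equality exactly when $v\in U(x')$. By Theorem 1,
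$$\langle b_p(u),v\rangle\le q_p(v),$$
and equality is possible only when $v\in U(x')$. For $v=u$ equality holds by definition. For $v=-u$ the inequality is strict, since $p<1/2$. By (1), $b_p(u)$ lies in $D_p$ and maximises $\langle\cdot,u\rangle$ there. It therefore equals $x$, and the assertion follows. $\square$

We say that *corners persist* for $P$ if the following holds. Whenever $0<p<p'<p_{\max}$, and points $x$ and $x'$ of the $p$-contour and the $p'$-contour have a common outer normal, irregularity of $x$ implies irregularity of $x'$.

**Theorem 2.** *Let $P\in\mathcal C_d$.*

*(a) Corners persist. In particular, every irregular point other than $x_*$ is joined to $x_*$ by an arc of irregular points along which the depth strictly increases.*

*(b) There is $p_c\in[0,p_{\max}]$ such that the $p$-contour is smooth for $0<p<p_c$ and is not smooth for $p_c<p<p_{\max}$.*

*(c) If $p_{\max}<1/2$, then $p_c<p_{\max}$. If $\phi$ is strictly convex, then (S) holds if and only if $p_{\max}=1/2$.*

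*Proof.* (a) Let $u$ be a common unit normal, and suppose that $x'$ is regular. Then $U(x')=\{u\}$ by Proposition 1, and $U(x)=\{u\}$ by Proposition 2. The required arc is $p'\mapsto\Pi(u,p')$.

(b) By (a), the levels with a non-smooth contour form an upper interval of $(0,p_{\max})$.

(c) Suppose that (S) holds. Then $\langle\Pi(u,p),u\rangle=q_p(u)$ for all $u$ and all $p<p_{\max}$. Letting $p\to p_{\max}$ shows that every direction is optimal at $x_*$. Two opposite directions give $p_{\max}=1/2$.

Conversely, let $p_{\max}=1/2$. Every direction is then optimal at $x_*$, so $\Gamma_{u,v}(1/2)=0$ by Lemma 3. If $\phi$ is strictly convex, Theorem 1 gives $\Gamma_{u,v}(p)>0$ for all $p<1/2$ and all linearly independent $u,v$. By Lemma 3, no point of depth $p\in(0,1/2)$ has two optimal directions. $\square$

The condition $p_{\max}=1/2$ is known as halfspace symmetry. Its necessity for (S) is discussed in Nagy et al. (2019).

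If $f$ is log-concave and strictly quasi-concave on $\Omega$, then $\phi$ is strictly convex. For these densities, part (c) therefore answers the question of Gijbels and Nagy (2016) completely. The uniform distribution on a square shows that strictness cannot be dropped (Rousseeuw and Ruts, 1999).

Halfspace symmetry is weaker than central symmetry even in this class. For an example, add to the standard Gaussian density a small multiple of a non-zero, odd, smooth, compactly supported function $h$ with $\int_0^\infty h(ru)r^{d-1}dr=0$ for all $u$.

### 4.2. The Set of Irregular Points

Theorem 2 shows that $\Sigma$ is path-connected. The arcs leaving a given corner can depend on the chosen normal, so they do not directly define a contraction. To combine them we use an approximate selection argument in the manner of Cellina (1969).

**Theorem 3.** *For every $P\in\mathcal C_d$, the set $\Sigma$ is contractible.*

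*Proof.* We may assume that $\Sigma\ne\{x_*\}$. Let $Y=(\Sigma\setminus\{x_*\})\times[0,1)$. For $y=(x,s)\in Y$ put
$$p(y)=(1-s)D(x)+sp_{\max},\qquad C(y)=\operatorname{conv}U(x).$$
The set $C(y)$ is compact and convex, omits the origin, and is upper semicontinuous in $y$. We shall choose vectors $w(y)$ such that
$$h(y)=\Pi(w(y),p(y))$$
is a continuous map into $\Sigma$ with $h(x,0)=x$.

Call a pair $(w,p)$, with $w\ne0$ and $0<p<p_{\max}$, *loose* if $\langle\Pi(w,p),w\rangle<q_p(w)$. This is an open condition. For a loose pair, $w$ is a normal at $\Pi(w,p)$ whose direction is not optimal, so $\Pi(w,p)\in\Sigma$ by Proposition 1. Let $Y_1$ be the set of $y$ such that $(w,p(y))$ is loose for all $w\in C(y)$. It is open in $Y$. Its complement $Y_0$ contains all points $(x,0)$.

*The choice on $Y_0$.* For $y=(x,s)\in Y_0$, we claim that $\Pi(\cdot,p(y))$ is constant on $C(y)$, with value in $\Sigma$. If $s=0$, the value is $x$. If $s>0$, take $w\in C(y)$ such that $(w,p(y))$ is not loose. Then $w/|w|$ is optimal at $x'=\Pi(w,p(y))$, while $\Pi(w,D(x))=x$. Proposition 2 gives $U(x)\subset U(x')$. Thus $x'\in\Sigma$, and every vector of $C(y)$ is an outer normal at $x'$. This proves the claim. On $Y_0$ we let $w(y)$ be any element of $C(y)$.

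*The choice on $Y_1$.* For each $y\in Y_1$ choose an open convex set $V_y\supset C(y)$ and a radius $0<r_y<\frac12\operatorname{dist}(y,Y_0)$ with the following property: if $y'\in Y$ and $|y'-y|<2r_y$, then $C(y')\subset V_y$ and $(w,p(y'))$ is loose for all $w\in V_y$.

Take a locally finite partition of unity $(\chi_i)$ on $Y_1$, with $\chi_i$ supported in the open ball of centre $y_i$ and radius $r_{y_i}$. Choose $c_i\in C(y_i)$ and set
$$w(y)=\sum_i\chi_i(y)c_i .$$
Given $y$, let $j$ be an index of largest radius among those with $\chi_i(y)>0$. All the corresponding $y_i$ lie within distance $2r_{y_j}$ of $y_j$. Hence $w(y)\in V_{y_j}$, and $(w(y),p(y))$ is loose. So $h$ is continuous on $Y_1$, with values in $\Sigma$.

*Continuity at $y_0\in Y_0$.* If $y\in Y_1$ and $\chi_i(y)>0$, then $|y_i-y|<\frac12|y_i-y_0|$, and so $|y_i-y_0|<2|y-y_0|$. By upper semicontinuity and convexity, $\operatorname{dist}(w(y),C(y_0))\to0$ as $y\to y_0$ in $Y$. Since $\Pi$ is continuous and $\Pi(\cdot,p(y_0))$ is constant on $C(y_0)$, it follows that $h(y)\to h(y_0)$.

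Finally, put $h(x,s)=x_*$ if $x=x_*$ or $s=1$. The extension is continuous, because $h(y)\in D_{p(y)}$ and $D_p$ shrinks to $x_*$ as $p\to p_{\max}$. It contracts $\Sigma$ to $x_*$. $\square$

### 4.3. Sharpness of the Concavity Assumption

The class $\mathcal C_d$ is closed under conditioning on convex bodies. We now show that, among positive $C^2$ densities on convex domains, no larger class with this closure property has persistent corners.

Let $f=\phi^{-(d+1)}$ be a positive $C^2$ density on an open convex set $\Omega$, and suppose that $\phi$ is not convex. Choose coordinates $(z,t)\in\mathbb R^{d-1}\times\mathbb R$ with $0\in\Omega$ and $\partial_t^2\phi(0)<0$. Put $k=\partial_t\phi(0)/\phi(0)$, and consider the projective map
$$(z,t)\mapsto(\zeta,\tau)=\frac{(z/\varepsilon,\ t)}{1+kt}.$$
On $\{1+kt>0\}$ it preserves convex sets and halfspaces, and therefore optimal halfspaces. It maps horizontal hyperplanes to horizontal hyperplanes.

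Let $K_\varepsilon$ be the preimage of the cylinder $\{|\zeta|\le1,\ -4\delta\le\tau\le\delta'\}$, where $0<\delta'<\delta$. For small $\delta$ and $\varepsilon$, this is a convex body in $\Omega$. The image of $P(\cdot\mid K_\varepsilon)$ has density
$$\rho_\varepsilon(\zeta,\tau)\propto\left(\frac{1+kt}{\phi(z,t)}\right)^{d+1}.$$
As $\varepsilon\to0$, it converges in $C^1$ on the cylinder to a density $\rho(\tau)$ with $\rho'(0)=0<\rho''(0)$. Fix $\delta$ so small that $\rho'<0$ on $[-4\delta,0)$ and $\rho'>0$ on $(0,\delta']$ for every $\delta'<\delta$. Then fix $\delta'$ so small that $\rho(\delta')<\rho(-\delta)$.

Let $(\zeta_0,\tau_0)$ be an interior point of the cylinder. For small $a\in\mathbb R^{d-1}$, the mass of $\{\tau\ge\tau_0+\langle a,\zeta-\zeta_0\rangle\}$ is a $C^2$ function of $a$, with Hessian
$$-\int_{|\zeta|\le1}(\zeta-\zeta_0)(\zeta-\zeta_0)^{\mathsf T}\,\partial_\tau\rho_\varepsilon\big(\zeta,\tau_0+\langle a,\zeta-\zeta_0\rangle\big)\,d\zeta .\tag{4}$$
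For $\tau_0=\delta'/2$, $a=0$ and small $\varepsilon$, this is negative definite. So the halfspace $H=\{\tau\ge\delta'/2\}$ is optimal at no point.

Now take $\tau_0=-\delta$ and $H'=\{\tau\ge-\delta\}$. We first work with the limit density $\rho$, extended by zero. It satisfies $\rho(-\delta-s)\ge\rho(-\delta+s)$ for all $s>0$, strictly for small $s$. If $S$ is the survival function of $\tau$, it follows that
$$2S(-\delta)<S(-\delta+s)+S(-\delta-s)\le1\qquad(s\ne0).$$
By the symmetry of $\zeta$, each halfspace $\{\tau\ge-\delta+\langle a,\zeta\rangle\}$ with $a\ne0$ has mass in $(S(-\delta),1/2]$. Every other halfspace with $(0,-\delta)$ on its boundary, except $H'$, has mass at least $1/2$. So $H'$ is the unique optimal halfspace of $(0,-\delta)$.

For $\varepsilon>0$, let $x_\varepsilon$ be the barycentre of $\rho_\varepsilon$ on $\partial H'$. Then $x_\varepsilon\to(0,-\delta)$, and the masses of halfspaces through $x_\varepsilon$ converge uniformly to those just considered. At $x_\varepsilon$, the value $a=0$ is a critical point of the mass. Moreover, (4) is positive definite on a neighbourhood of $a=0$ that does not depend on small $\varepsilon$. Hence $H'$ is the unique optimal halfspace of $x_\varepsilon$ for small $\varepsilon$.

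Return to the original coordinates, and let $p<p'$ be the masses of $H$ and $H'$. The $p'$-contour of $P(\cdot\mid K_\varepsilon)$ has a regular point with outer normal $(0,1)$, and $p'<p_{\max}$ by Proposition 1(b). A point of the $p$-contour with this normal is irregular, because $H$ is not optimal there. Together with Theorem 2, this proves the following.

**Proposition 3.** *Let $P$ have a positive $C^2$ density on an open convex set $\Omega$ of full mass. Corners persist for $P(\cdot\mid K)$ for every convex body $K\subset\Omega$ if and only if $P\in\mathcal C_d$.*

## 5. MIXTURES OF ELLIPTICAL DISTRIBUTIONS

Gaussian mixtures need not be quasi-concave, so they require a different argument. For positive definite $d\times d$ matrices $A$ and $B$, define the relative condition number
$$\kappa(A,B)=\frac{\lambda_{\max}(A^{-1}B)}{\lambda_{\min}(A^{-1}B)} .$$
It is unchanged if either matrix is rescaled. It does not increase when the two quadratic forms are restricted to a subspace.

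Let $\mathcal A$ be a non-empty set of such matrices. Denote by $\mathcal M(\mathcal A)$ the class of distributions of
$$X=R\,A^{1/2}\Theta ,$$
where $(R,A)$ is any random element of $(0,\infty)\times\mathcal A$ and $\Theta$ is independent of it. The vector $\Theta$ is uniform on $\mathbb S^{d-1}$ if $d\ge3$, and uniform on the unit disc if $d=2$.

For $d\ge3$, these are all mixtures of centred elliptical distributions with scatter matrices in $\mathcal A$ and no atom at the origin. For $d=2$, the components must have densities that are non-increasing along rays. Gaussian and $t$ components are allowed in every dimension.

**Theorem 4.** *For $d\ge2$, the following are equivalent.*

*(a) $\kappa(A,B)\le(2+\sqrt3)^2$ for all $A,B\in\mathcal A$.*

*(b) Every distribution in $\mathcal M(\mathcal A)$ satisfies (S).*

*(c) Every mixture $\lambda N(0,A)+(1-\lambda)N(0,B)$ with $A,B\in\mathcal A$ and $0<\lambda<1$ satisfies (S).*

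*Proof.* (a)$\Rightarrow$(b). A coordinate of $\Theta$ has a symmetric unimodal density. It is therefore distributed as $\rho V$, where $V$ is uniform on $[-1,1]$ and $\rho>0$ is independent of $V$. With the random norm $n(v)=\rho R\,(v^{\mathsf T}Av)^{1/2}$, this gives
$$F(v):=P(\langle X,v\rangle\ge1)=\tfrac12E\big(1-1/n(v)\big)_+ .\tag{5}$$
In particular, the standing assumptions of Section 2 hold, and $p_{\max}=1/2$.

Let $v(s)$, $0\le s\le1$, be an affinely parametrised segment with linearly independent endpoints. We construct one change of parameter that makes all the functions $1/n(v(s))$ concave.

Put $\xi_A=n'/n$ and $\eta_A=(n''/n)^{1/2}>0$, with derivatives taken in $s$. These depend only on $A$ and $s$. In the basis $v(s),v'(s)$, the form $A$ is proportional to
$$\begin{pmatrix}1&\xi_A\\ \xi_A&\xi_A^2+\eta_A^2\end{pmatrix}.$$
Let $\kappa$ be the relative condition number of $A$ and $B$ on this plane. Computing the trace and the determinant, and using (a), we obtain
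$$\frac{(\xi_A-\xi_B)^2+\eta_A^2+\eta_B^2}{\eta_A\eta_B}=\sqrt\kappa+\frac1{\sqrt\kappa}\le4 .$$
Equivalently,
$$(\xi_A-\xi_B)^2\le\tfrac12(\eta_A+\eta_B)^2-\tfrac32(\eta_A-\eta_B)^2 .$$
So the intervals $[\xi_A-\eta_A/\sqrt2,\ \xi_A+\eta_A/\sqrt2]$, $A\in\mathcal A$, intersect pairwise. All of them therefore contain
$$\tau(s)=\sup_{A\in\mathcal A}\big(\xi_A(s)-\eta_A(s)/\sqrt2\big).$$
By (a), the matrices $A/\operatorname{tr}A$ lie in a compact set of positive definite matrices. Hence $\tau$ is continuous.

The function $h=1/n$ satisfies $h'=-\xi_Ah$ and $h''=(2\xi_A^2-\eta_A^2)h$. Thus
$$h''+4\tau h'=\big(2(\xi_A-\tau)^2-\eta_A^2-2\tau^2\big)h\le0 .$$
Equality forces $\tau=0$ and $h''=0$. This happens for at most two values of $s$, since $h^{-2}$ is a positive quadratic polynomial. Consequently, every such $h$ is strictly concave in the parameter $\sigma$ defined by
$$\frac{d\sigma}{ds}=\exp\Big(-4\int_0^s\tau\Big).$$
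By (5), $F$ is convex in $\sigma$.

Suppose that $F$ has the same value $p>0$ at both endpoints. Then $F<p$ in between. Otherwise $F$ would be constant, and $(1-h)_+$ would almost surely be affine in $\sigma$. By strict concavity of $h$ it would then vanish, contradicting $p>0$.

Now let $0<p<1/2$, and let $u,v$ be linearly independent. Apply the last statement to the endpoints $u/q_p(u)$ and $v/q_p(v)$. It gives
$$F\Big(\frac{u+v}{q_p(u)+q_p(v)}\Big)<p,$$
that is, $q_p(u+v)<q_p(u)+q_p(v)$. Proposition 1(c) yields (S).

(b)$\Rightarrow$(c) is immediate.

(c)$\Rightarrow$(a). This step adapts the example of Gijbels and Nagy (2016, Section 3). Suppose that $r=\kappa(A,B)^{1/2}>2+\sqrt3$. Two extreme eigenvectors of $A^{-1}B$ span a plane on which, in a suitable basis, the forms are $\operatorname{diag}(r,1)$ and $c^2\operatorname{diag}(1,r)$ for some $c>0$. Take
$$\lambda=\frac1{1+c},\qquad v(s)=(1+s,1-s),\qquad \theta=\frac{r-1}{r+1}>\frac1{\sqrt3}.$$
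The density $m(s)$ of $\langle X,v(s)\rangle$ at zero is proportional to
$$(1+2\theta s+s^2)^{-1/2}+(1-2\theta s+s^2)^{-1/2}=2+(3\theta^2-1)s^2+O(s^4).$$
Fix a small $s>0$ with $m(\pm s)>m(0)$. As $p\uparrow1/2$, we have $q_p(v(s))\sim(1/2-p)/m(s)$, and likewise at $-s$ and $0$. Hence, for $p$ close to $1/2$,
$$q_p(v(s))+q_p(v(-s))<2q_p(v(0))=q_p(v(s)+v(-s)).$$
By Proposition 1(c), (S) fails. $\square$

For the equal mixture with covariance matrices $\operatorname{diag}(\sigma_1^2,\sigma_2^2)$ and $\operatorname{diag}(\sigma_2^2,\sigma_1^2)$, the last step applies with $c=1$. This mixture therefore satisfies (S) if and only if
$$2-\sqrt3\le\sigma_1^2/\sigma_2^2\le2+\sqrt3 .$$
This proves what the computations of Gijbels and Nagy (2016) suggested, and settles the endpoints. As another example, (S) holds for every mixture of centred bivariate Gaussian distributions with unit variances and correlations in $[0,\sqrt3/2]$.

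## 6. CONCLUSION

In two broad families, the smoothness of Tukey depth contours is governed by a threshold.

When $f^{-1/(d+1)}$ is convex, the threshold is a depth level. One smooth contour certifies all the contours outside it. The points with several optimal halfspaces, where the asymptotic theory of the sample depth is non-standard, form a single contractible set containing the median.

For the centred elliptical mixtures of Section 5, the threshold concerns the shapes of the components. Up to it, smoothness holds for all mixing weights, scales and admissible radial distributions. The characterization theorem of Kong and Zuo (2010) therefore applies to convex, infinite-dimensional models containing densities that are not quasi-concave.

Two questions remain open here. We have not determined the critical level $p_c$ in general. We also do not know whether the statement on $\Delta$ in Theorem 1 extends to sums of three or more linear forms.
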